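# Level and Cutting Methods with Inexact Data for Nonsmooth Nonconvex Functions: Sharp Complexity Exponents at Small and Near-Critical Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the oracle calls that a randomized method needs to find a Goldstein $(\varepsilon,\delta)$-stationary point of a nonnegative Lipschitz function on $\mathbb R^n$. Values carry a deterministic error of at most $\eta$, and subgradients may come from points within an arbitrarily small positive distance of the query. The normalized Lipschitz constant and initial value are fixed; the lower bounds require them to be large enough. Put $\tau=2\eta/(\varepsilon\delta)$. For fixed $\tau<1$, a level method uses $(1-\tau^2)^{-n/2}e^{o(n)}$ calls. For fixed $\tau>1$, no finite budget suffices in high dimension. When $\tau$ is small and $n\tau^2\gg\ln n$, the logarithm of the optimal number of calls is $n\tau^2/8$, up to an arbitrarily small relative error, and a new cutting method attains it. As $\tau\uparrow1$, the exponent of the level method is asymptotically optimal among methods with a sufficiently small exponential failure probability.

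## 1. Introduction

When the objective is the output of a simulation or of another optimization problem, its values and subgradients are only approximate. Bundle and gradient sampling methods have been adapted to such data in the nonconvex case [1–4]. Shen, Li, and Pang [1] allow a bounded error in the value and replace the subgradient by an element of a Goldstein subdifferential [5]. Their level method terminates at an approximately stationary point under further assumptions, one of which ties the inexact subgradients to the true directional derivatives. We ask what accuracy these data permit without further assumptions, and at what cost.

With exact gradients, randomized methods have dimension-free complexity [6], even without function values [7]. With exact or unbiased values alone, the cost is polynomial in the dimension [8, 9]. Less is known about deterministic errors. For convex minimization, Risteski and Li [10] found the error that polynomially many values can tolerate, up to logarithmic factors. Pasechnyuk-Vilensky et al. [11] reduced the gap to a factor $O(\sqrt{\ln N})$ for a budget of $N$ calls, on explicit parameter ranges. The closest nonconvex work is that of Jin et al. [12], on second-order stationarity of smooth functions. It locates the polynomial threshold up to logarithmic factors and the unlimited-budget threshold up to constants.

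We obtain exact leading constants for the oracle of [1]. Let $N$ be the optimal number of calls, let $p$ be the allowed failure probability, and put

$$\tau=\frac{2\eta}{\varepsilon\delta},\qquad E(\tau)=\frac12\ln\frac1{1-\tau^2}.$$

In the table, $\gamma>0$ is arbitrary and $p=1/3$ unless stated otherwise. The normalized Lipschitz constant and initial value are fixed as $n$ grows. In the lower bounds they must be large in terms of $\gamma$ (first row) or $\tau$ (last two rows).

| Error level | Result | Theorems |
|---|---|---|
| $n^{-1/2}\le\tau\le\tau_0$, for a small constant $\tau_0$ | $\ln(N+1)=(1\pm\gamma)n\tau^2/8+O(\ln n)$ | 8, 11 |
| fixed $\tau<1$ | $\ln N\le nE(\tau)+o(n)$, also for exponentially small $p$ | 6 |
| fixed $\tau<1$ close to $1$ | $\ln N\ge n(E(\tau)-2\ln E(\tau))$ for large $n$ and $p\le e^{-C(\tau)n}$ | 17 |
| fixed $\tau>1$ | worst-case success probability $O(1/n)$ for every budget | 14 |

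The lower bounds hold even if the oracle returns an exact gradient at a point arbitrarily close to the query.

Since $E(\tau)\sim\tau^2/2$ as $\tau\to0$, searching directly for a descent step loses a factor of four in the exponent. Our cutting method recovers this factor by refuting candidate directions with central differences at random centers. Near $\tau=1$ we construct asymmetric functions on which no comparable saving is possible.

Section 2 builds a sampled model of the objective. Section 3 states the algorithms, Section 4 analyzes them, and Section 5 proves the lower bounds. Section 6 lists what remains open.

## 2. The Construction of the Model

Let $f:\mathbb R^n\to[0,\infty)$ be $L$-Lipschitz with $f(0)\le\Delta$, where $n\ge3$. Write $B(x,r)$ for a closed Euclidean ball and $\partial f$ for the Clarke subdifferential [13], and let

$$\partial^G_rf(x)=\operatorname{conv}\bigcup_{y\in B(x,r)}\partial f(y).$$

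A point $x$ is *stationary* if $\partial^G_\varepsilon f(x)$ contains a vector of norm at most $\delta$. An *instance* consists of $f$ and a fixed Borel oracle $x\mapsto(F(x),g(x))$ with

$$|F(x)-f(x)|\le\eta,\qquad g(x)\in\partial^G_rf(x).\tag{1}$$

Here $r>0$ is arbitrary and may depend on $n$. None of our constants depends on $r$.

For $0<p\le1/3$, let $N(n,\tau,p)$ be the least budget of calls with which some randomized algorithm returns a stationary point with probability at least $1-p$ on every instance. The algorithm knows all the parameters.

Replacing $f$ by $f(\varepsilon\,\cdot)/(\varepsilon\delta)$, we assume from now on that

$$\varepsilon=\delta=1,\qquad \eta=\tau/2.$$

Thus $L$ and $\Delta$ stand for the original $L/\delta$ and $\Delta/(\varepsilon\delta)$. We take $L,\Delta\ge1$.

Call a Lipschitz function $h$ *steep at $x$ along $v$* if $\|v\|\le1$ and $\langle\nabla h,v\rangle\ge1$ almost everywhere in $B(x,1)$. Equivalently,

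$$h(y+tv)\ge h(y)+t\quad\text{whenever } t\ge0 \text{ and } y,\,y+tv\in B(x,1).\tag{2}$$

If $x$ is not stationary, then $f$ is steep at $x$ along the normalized shortest vector of $\partial^G_1f(x)$. Conversely, suppose that $\|v\|\le1$, $\lambda>1$, and $\langle\nabla f,v\rangle\ge\lambda$ almost everywhere in $B(x,\lambda)$. Then $x$ is not stationary, because $\partial f$ is the convex hull of limits of gradients taken outside any prescribed null set [13, Theorem 2.5.1].

For the rest of this section let $\tau<1$. Fix a step $t$ and a sampling radius $b$ with $0<t<b\le1$, and a tolerance $a\in(0,1]$. Define $q$, $s$ and $\rho>0$ by

$$q=\frac a{6L},\qquad s=\sqrt{\frac{2\ln(1/q)}n},\qquad \rho^2+2st\rho+t^2=b^2.$$

Let $\bar f(x)$ and $\Phi(x)$ be the averages of $f$ and $F$ over $B(x,\rho)$. Then

$$|\Phi-\bar f|\le\eta,\qquad |\Phi(x)-\Phi(y)|\le L\|x-y\|+2\eta.\tag{3}$$

Let $\mathcal U\subset B(0,1)$ be a symmetric $(a/L)$-net of the unit ball that contains $0$, with $|\mathcal U|\le3(3L/a)^n$.

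To *build a model at $x$*, query $M$ independent uniform points of $B(x,b)$. For $u\in\mathcal U$, let $m_x(u)$ be the mean of the values observed in

$$D_u=B(x+tu,\rho)\cap B(x,b),$$

or $0$ if no sample lies there. The same sample serves for every $u$. The model is *accurate* if $|m_x(u)-\Phi(x+tu)|\le a$ for all $u\in\mathcal U$.

**Lemma 1.** *The following statements hold.*

*(i) If $\|u\|\le1$, at most a fraction $q$ of $B(x+tu,\rho)$ lies outside $B(x,b)$.*

*(ii) Let $f$ be steep at $\hat x$ along $v$, let $B(x,b)\subset B(\hat x,1)$, and let $u\in\mathcal U$ satisfy $\|u-v\|\le a/L$. Then*

$$\bar f(x+tu)-\bar f(x)\ge t-2a,\qquad \bar f(x)-\bar f(x-tu)\ge t-2a.$$

*Proof.* (i) For $z\in B(0,\rho)$ we have $\|z+tu\|\le b$ unless $\langle z,u\rangle>s\rho$. This cap is empty or lies in a ball of radius $\rho\sqrt{1-s^2}$. Its relative volume is therefore at most $e^{-ns^2/2}=q$.

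(ii) Compare $f(x+z+tv)$ with $f(x+z)$. Use (2) when both points lie in $B(x,b)$, and the Lipschitz bound otherwise. By (i),

$$\bar f(x+tv)-\bar f(x)\ge(1-q)t-qLt\ge t-a.$$

Replacing $v$ by $u$ costs at most $a$. The second inequality is proved in the same way. □

**Lemma 2.** *Let $\theta=t/b$ and $0<p'<1$. A model is accurate with probability at least $1-p'$ for a sample size $M$ satisfying*

$$\ln M\le nE(\theta)+\theta\sqrt{\frac{2n\ln(6L/a)}{1-\theta^2}}+O\Big(\ln\frac{nL}a\Big)+\ln\ln\frac e{p'}.\tag{4}$$

*Proof.* The oscillation of $F$ on a ball of radius at most $1$ is at most $3L$. By Lemma 1(i), the average $\mu_u$ of $F$ over $D_u$ is within $3Lq=a/2$ of $\Phi(x+tu)$. Also, a sample $y$ falls in $D_u$ with probability $P\ge\frac12(\rho/b)^n$.

For either sign, put $X=\mathbf 1_{D_u}(y)\,[\pm(F(y)-\mu_u)-a/2]$. Then $|X|\le4L$, $\mathbb EX=-aP/2$ and $\mathbb EX^2\le16L^2P$. With $\lambda=a/(64L^2)$,

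$$\mathbb Ee^{\lambda X}\le1+\lambda\mathbb EX+\lambda^2\mathbb EX^2\le1-\frac{a^2P}{256L^2}.$$

Take $M=\lceil512L^2a^{-2}(b/\rho)^n\ln(2|\mathcal U|/p')\rceil$. By Markov's inequality and a union bound, with probability at least $1-p'$ the sample sum of $X$ is negative for every $u$ and both signs. Then each $D_u$ contains a sample and $|m_x(u)-\mu_u|\le a/2$.

Finally, with $\zeta=s\theta/\sqrt{1-\theta^2}$,

$$\rho/b=\sqrt{1-\theta^2}\,\big(\sqrt{1+\zeta^2}-\zeta\big)\ge\sqrt{1-\theta^2}\,e^{-\zeta},$$

which gives (4). □

## 3. Algorithms

The first method applies for every $\tau<1$.

**Algorithm 3 (level method).**

*Step 0 (initialization).* Set $b=1$, $a=(1-\tau)/(10n)$ and $t=\tau+5a$. Set $\hat x_0=0$, $l_0=\Delta+L+1$ and $k=0$.

*Step 1 (level set).* Build a model at $\hat x_k$. Put $l_{k+1}=l_k-a$ and $X_k=\{u\in\mathcal U: m_{\hat x_k}(u)\le l_{k+1}\}$.

*Step 2 (stopping test).* If $X_k$ is empty, return $\hat x_k$.

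*Step 3 (descent step).* Choose $u\in X_k$, set $\hat x_{k+1}=\hat x_k+tu$, increase $k$ by one, and go to Step 1.

The second method is designed for small $\tau$. It keeps a set $W$ of directions along which $f$ might be steep.

**Algorithm 4 (cutting method).**

*Step 0 (initialization).* Choose $\gamma\in(0,1/5]$. Set $b=1-\gamma$, $a=\gamma\eta$, $t=\eta+5a$ and $K=\lceil81L^2/\gamma^2\rceil$. Set $\hat x=0$ and $W=\mathcal U$.

*Step 1 (stopping test).* If $W$ is empty, return $\hat x$.

*Step 2 (descent test).* Let $\bar u$ be the mean of $W$ and put $x^+=\hat x-2Kt\bar u$. Build models at $\hat x$ and $x^+$. If $m_{x^+}(0)\le m_{\hat x}(0)-3a$, set $\hat x=x^+$ and $W=\mathcal U$, and go to Step 1 (serious step).

*Step 3 (random center).* Independently draw $J$ uniformly from $\{1,\dots,K\}$ and $u_1,\dots,u_K$ uniformly from $W$. Build a model at

$$x'=\hat x-Kt\bar u+t\sum_{j<J}u_j-t\sum_{j>J}u_j.$$

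*Step 4 (cut).* Delete from $W$ every $u$ with $m_{x'}(u)-m_{x'}(-u)<4a$. Go to Step 1 (null step).

The third method uses more calls but needs no net.

**Algorithm 5 (weighted averaging).**

*Step 0 (initialization).* Set $\sigma^2=1/(16n)$, $\beta=128n\tau$ and $\hat x=0$.

*Step 1 (trial point).* Draw $y_1,\dots,y_M$ independently from $\mathcal N(\hat x,\sigma^2I)$ and put

$$x^+=\frac{\sum_jy_je^{-\beta F(y_j)}}{\sum_je^{-\beta F(y_j)}}.$$

*Step 2 (stopping test).* If $\|x^+-\hat x\|\le2\tau$, return $\hat x$. Otherwise set $\hat x=x^+$ and go to Step 1.

We add four comments.

(a) None of the methods uses $g(x)$. Each is cut off after the number of iterations given in Section 4, where the sample sizes are also chosen.

(b) Testing whether a model's level set is empty comes from level bundle methods [1, 14]. Cutting a set of candidate descent directions appears, with exact gradients, in [15]. Algorithm 5 is a sampled gradient step on the local entropy of [16].

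(c) A central difference overcomes the error $2\eta$ with a step $t\approx\eta$, whereas a one-sided difference needs $t\approx2\eta$. This is the source of the factor four. However, a large central difference does not imply descent. Step 3 of Algorithm 4 deals with this by making the central differences telescope.

(d) Algorithms 3 and 4 economize on oracle calls only. Their work between calls is exponential in $n$.

## 4. Convergence Analysis

In this section, implied constants may depend on $L$ and $\Delta$.

**Theorem 6.** *For fixed $\tau\in(0,1)$,*

$$\ln N(n,\tau,p)\le nE(\tau)+O(\sqrt{n\ln n})+\ln\ln(e/p).$$

*Proof.* Every model value is at least $-\eta>-1$. Hence Algorithm 3 stops within $T=\lceil(\Delta+L+2)/a\rceil$ iterations. Apply Lemma 2 with $p'=p/T$. With probability at least $1-p$ all models are accurate, and we assume that they are.

We have $\Phi(\hat x_k)\le l_k+a$ for every $k$. This follows from the choice of $l_0$ when $k=0$, and from Step 3 afterwards.

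Suppose that $\hat x_k$ is not stationary, and take $u$ as in Lemma 1(ii). By (3),

$$m_{\hat x_k}(-u)\le\bar f(\hat x_k)-t+\eta+3a\le\Phi(\hat x_k)-t+\tau+3a\le l_k-a.$$

So $-u\in X_k$, and the method stops only at a stationary point. It makes at most $TM$ calls. Since $nE(t)=nE(\tau)+O(1)$, the bound follows from (4). □

For Algorithm 4, consider the *ideal run*, in which each inaccurate model is replaced by the exact values $\Phi(x+tu)$.

**Lemma 7.** *Let $\tau\le\gamma/(2K)$. In the ideal run of Algorithm 4:*

*(i) each serious step decreases $\Phi(\hat x)$ by at least $a$;*

*(ii) if $\hat x$ is not stationary, $W$ remains nonempty while $\hat x$ is the center;*

*(iii) given the history up to Step 3, a null step deletes in expectation at least a fraction $\gamma/(7L)$ of $W$.*

*Proof.* Part (i) follows from the descent test and the accuracy of the models.

(ii) Since $t\le2\eta=\tau$, we have $\|x'-\hat x\|\le2Kt\le\gamma$. Thus $B(x',b)\subset B(\hat x,1)$. Fix $u$ as in Lemma 1(ii). At every null step,

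$$m_{x'}(u)-m_{x'}(-u)\ge2(t-2a)-2\eta-2a=4a,$$

so $u$ is never deleted.

(iii) Put

$$P_i=\hat x-Kt\bar u+t\sum_{j\le i}u_j-t\sum_{j>i}u_j,\qquad \xi=t\sum_{j=1}^K(u_j-\bar u).$$

Then $P_K=\hat x+\xi$, $P_0=x^+-\xi$ and $\mathbb E\|\xi\|\le t\sqrt K$. Moreover,

$$\Gamma:=\Phi(x'+tu_J)-\Phi(x'-tu_J)=\Phi(P_J)-\Phi(P_{J-1}).$$

The descent test failed, so $\Phi(\hat x)-\Phi(x^+)<5a\le\eta$. Averaging over $J$ and using (3),

$$\mathbb E\Gamma=\frac{\mathbb E[\Phi(P_K)-\Phi(P_0)]}K\le\frac{5\eta+2Lt\sqrt K}K\le\frac{9L\eta}{\sqrt K}\le a.$$

Also $\Gamma\ge-2Lt-2\eta\ge-6L\eta$. Hence $\pi_0=\mathbb P(\Gamma<2a)$ satisfies $a\ge2a(1-\pi_0)-6L\eta\pi_0$, which gives $\pi_0\ge\gamma/(7L)$.

The vector $u_J$ is uniform on $W$ and independent of $x'$. So $\pi_0$ is the expected fraction of $u\in W$ with $\Phi(x'+tu)-\Phi(x'-tu)<2a$. Step 4 deletes all such $u$. □

**Theorem 8.** *For every $\gamma>0$ there are $\tau_0,C>0$, depending only on $\gamma$, $L$ and $\Delta$, such that for $n^{-1/2}\le\tau\le\tau_0$,*

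$$\ln N(n,\tau,p)\le(1+\gamma)\frac{n\tau^2}8+C\ln n+2\ln\ln\frac ep.$$

*Proof.* Assume $\gamma\le1/5$ and take $\tau_0=\gamma/(2K)$. By Lemma 7(i), the ideal run has at most $S=\lceil(\Delta+L+1)/a\rceil+1$ centers. By Lemma 7(iii), the probability that $k$ null steps occur at a given center and leave $W$ nonempty is at most $|\mathcal U|e^{-k\gamma/(7L)}$. Take

$$k=\Big\lceil\frac{7L}\gamma\ln\frac{2S|\mathcal U|}p\Big\rceil,\qquad T=S(k+1).$$

With probability at least $1-p/2$, the ideal run stops within $T$ iterations. By Lemma 7(ii), its output is stationary. With $p'=p/(6T)$, the actual and ideal runs agree for $T$ iterations with probability at least $1-p/2$.

The number of calls is at most $3TM$. Since $1/a=O(\sqrt n)$, we have $\ln T\le O(\ln n)+\ln\ln(e/p)$. In (4),

$$\theta=\frac{1+5\gamma}{1-\gamma}\cdot\frac\tau2\le\gamma,$$

so $nE(\theta)\le(1+c\gamma)n\tau^2/8$ for an absolute constant $c$. The square-root term in (4) is $O(\tau\sqrt{n\ln n})$, which is at most $\gamma n\tau^2+O(\ln n)$. Dividing $\gamma$ by an absolute constant completes the proof. □

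**Theorem 9.** *Let $n^{-1/2}\le\tau\le1/(100L)$. Algorithm 5 returns a stationary point with probability at least $2/3$, using $n^{O(1)}e^{O(L^2n\tau^2)}$ calls and arithmetic operations.*

*Proof.* Let $Z$ be standard Gaussian and put $\Psi(x)=-\beta^{-1}\ln\mathbb Ee^{-\beta F(x+\sigma Z)}$. Let $\bar y(x)$ be the mean of $x+\sigma Z$ under the normalized weight $\omega=e^{\beta\Psi(x)-\beta F(x+\sigma Z)}$. Since $\beta\sigma^2=8\tau$, shifting the Gaussian density and applying Jensen's inequality gives

$$\Psi(x+w)\le\Psi(x)+\frac{\|w\|^2/2-\langle w,\bar y(x)-x\rangle}{8\tau}.\tag{5}$$

We use Gaussian concentration [17, Theorem 5.5]: if $\varphi$ is $1$-Lipschitz, then $\mathbb Ee^{\lambda(\varphi(Z)-\mathbb E\varphi(Z))}\le e^{\lambda^2/2}$. Together with Jensen's inequality, it gives

$$\mathbb Ee^{-j\beta f(x+\sigma Z)}\le e^{512j^2L^2n\tau^2}\big(\mathbb Ee^{-\beta f(x+\sigma Z)}\big)^j\qquad(j\ge1).\tag{6}$$

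Thus $\mathbb E\omega^4\le e^{O(L^2n\tau^2)}$, and the second moments of $\omega$ and $\omega\sigma Z$ obey a bound of the same form.

Put $T=\lceil8(\Delta+L+1)/\tau\rceil+1$. By Chebyshev's inequality, a sample size $M$ of the stated order ensures, with probability at least $2/3$, that $\|x^+-\bar y(\hat x)\|\le\tau/2$ in each of the first $T$ iterations. On this event, (5) shows that every step longer than $2\tau$ decreases $\Psi$ by at least $\tau/8$. Since $\Psi\ge-\eta$ and $\Psi(0)\le\Delta+L+\eta$, the method stops within $T$ iterations.

At the returned point $x$ we have $\|\bar y(x)-x\|\le5\tau/2$. Suppose that $f$ is steep at $x$ along $v$, and put $w=4\tau v$. Then (5) gives $\Psi(x+w)-\Psi(x)\le9\tau/4$.

On the other hand, $\mathbb P(\|\sigma Z\|>1/2)\le e^{-n/2}$. By the Cauchy–Schwarz inequality and (6) with $j=2$, this event contributes at most half of $\mathbb Ee^{-\beta f(x+w+\sigma Z)}$. Outside it, (2) applies. Therefore

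$$\Psi(x+w)-\Psi(x)\ge4\tau-2\eta-\beta^{-1}\ln2>9\tau/4,$$

a contradiction. □

## 5. Lower Bounds

We first show how to make the subgradients uninformative. The device is a rapid oscillation, in the spirit of known Lipschitz functions with large Clarke subdifferentials [18].

Put $d=n-1$. Fix a continuous *reference function* $R:\mathbb R^d\to\mathbb R$, a closed interval $\mathcal I$ of length $\tau'\in(0,\tau)$, and a constant $H$. A *test function* is an $H$-Lipschitz function $h$ on $\mathbb R^d$ with $h\ge-H$ and $h(0)\le H$. A point $y$ *reveals* $h$ if $h(y)-R(y)\notin\mathcal I$.

**Lemma 10.** *Let $L$ and $\Delta$ exceed a constant depending only on $H$ and $\tau/\tau'$. Every algorithm with budget $N$ determines random points $Y_1,\dots,Y_N,X\in\mathbb R^d$ with the following property. For each test function $h$, there is an instance on which the algorithm fails with probability at least*

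$$\mathbb P(\text{no }Y_j\text{ reveals }h,\text{ and }h\text{ is steep at }X).$$

*In this instance, $g(x)$ is the exact gradient of $f$ at a point of $B(x,r)$.*

*Proof.* Put $\lambda=\min\{2,(\tau/\tau')^{1/4}\}$ and $A=(\lambda^2-1)^{-1/2}$. Choose $a\in(0,1]$ with $\lambda^3(\tau'+2a)\le\tau$ and $\lambda\pi a/A\le r$. Let $\psi(s)=s+a\sin(s/a)$, so that $0\le\psi'\le2$. For $(y,z)\in\mathbb R^d\times\mathbb R$, define

$$f(\lambda y,\lambda z)=\lambda^3\big[H+a+Az+\psi(h(y)-Az)\big].$$

The bracket is within $a$ of $h(y)+H+a$. Hence $f\ge0$ and $f(0)\le16(H+1)$. The Lipschitz constant of $f$ is at most $4(2H+A)$.

Wherever $\psi'(h(y)-Az)=0$, the function $f$ is differentiable with gradient $\lambda^2Ae_n$. Such a point can be reached from any $x$ by changing its last coordinate by at most $r$. The oracle may therefore always return $g(x)=\lambda^2Ae_n$.

Let $c$ be the midpoint of $\mathcal I$. If $y$ does not reveal $h$, the oracle returns at $\lambda(y,z)$ the value $\lambda^3(R(y)+c+H+a)$, whose error is at most $\eta$. Elsewhere it returns the true value.

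Suppose that $h$ is steep at $y^0$ along $v$. The vector $w=(v,1/A)/\lambda$ has norm at most $1$. For almost every $(y,z)$ with $\|y-y^0\|\le1$,

$$\langle\nabla f(\lambda y,\lambda z),w\rangle=\lambda\big[1+\psi'(h(y)-Az)\,(\langle\nabla h(y),v\rangle-1)\big]\ge\lambda.$$

So no point $\lambda(y^0,z^0)$ is stationary.

Now run the algorithm with the answer $\big(\lambda^3(R(y)+c+H+a),\ \lambda^2Ae_n\big)$ at every query $\lambda(y,z)$. Let $Y_j$ and $X$ be the $y$-coordinates of its queries and output. They do not depend on $h$. If no $Y_j$ reveals $h$, the run on the instance with the same random seed is identical. □

### 5.1. Small Errors

We use the hidden linear branch of [10], with the support function of a spherical belt as in [11]. What must be added is that no point outside the hidden cone is stationary, with almost no loss in the constants.

**Theorem 11.** *For every $\gamma>0$ there are $\tau_0,C>0$, depending only on $\gamma$, such that for $L,\Delta\ge C$ and $0<\tau\le\tau_0$,*

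$$\ln\big(N(n,\tau,p)+1\big)\ge(1-\gamma)\frac{n\tau^2}8-2.$$

*Proof.* Assume $\gamma\le1/3$ and put

$$c=\frac{1+\gamma}{1-\gamma}\le2,\qquad H=\frac{12}{\gamma^2},\qquad \tau'=\frac\tau{1+\gamma},\qquad \theta=\frac{\tau'}{2c(1+3\gamma)}.$$

Choose $\tau_0$ so that $\theta\le\gamma^2/6$. For a unit vector $v\in\mathbb R^d$, define

$$S_v(y)=\max\{\langle g,y\rangle:\|g\|\le1,\ |\langle g,v\rangle|\le\theta\},$$

$$h_v(y)=\max\{c\langle v,y\rangle,\ H(S_v(y)-1-2\gamma),\ -4\}.$$

Take $R(y)=H(\|y\|-1-2\gamma)_+$ and $\mathcal I=[-\tau'/2,\tau'/2]$.

On the cone $V=\{y:|\langle v,y\rangle|\le\theta\|y\|\}$ we have $S_v(y)=\|y\|$. If $y\in V$ and $\|y\|\ge1+3\gamma$, the middle branch dominates and $h_v(y)=R(y)$. At the other points of $V$, $|h_v-R|\le c\theta(1+3\gamma)=\tau'/2$. So no point of $V$ reveals $h_v$.

We claim that $h_v$ is steep at every $x\in V$. Put $w=v+\gamma x/\|x\|$, or $w=v$ if $x=0$. At almost every $y\in B(x,1)$, the gradient of $h_v$ is the gradient of an active branch.

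* The first branch has derivative $c\langle v,w\rangle\ge1+\gamma$ along $w$.
* If the middle branch is active, then $S_v(y)\ge1+\gamma$, so $x\ne0$. A maximizer $g$ for $S_v(y)$ satisfies
$$\langle g,x\rangle\ge S_v(y)-1\ge\max\{\gamma,\|x\|-2\}\ge\gamma\|x\|/3.$$
Hence $H\langle g,w\rangle\ge H(\gamma^2/3-\theta)\ge2$.
* The constant branch is never active. Otherwise $\|x\|=S_v(x)\le3$, and so $c\langle v,y\rangle\ge-2(1+3\theta)>-4$.

Thus $h_v$ is steep at $x$ along $w/(1+\gamma)$.

For uniform $v$, a fixed point lies outside $V$ with probability at most $2e^{-d\theta^2/2}$, by the spherical cap bound [19, Lemma 2.2]. Average Lemma 10 over $v$. On some instance, the success probability is at most $2(N+1)e^{-d\theta^2/2}$. Hence $\ln(N+1)\ge n\theta^2/2-2$. Since $\theta=(1-O(\gamma))\tau/2$, dividing $\gamma$ by an absolute constant proves the theorem. □

The quantity $N(n,\tau,p)$ is nondecreasing in $\tau$. Theorems 8 and 11 therefore give the following statement in the original units.

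**Corollary 12.** *Let $\gamma\in(0,1)$ and $p=1/3$. Fix $L/\delta$ and $\Delta/(\varepsilon\delta)$, both large enough in terms of $\gamma$. Suppose that the budget satisfies $\ln N/\ln n\to\infty$ and $\ln N/n\to0$. For large $n$, the supremum of the value errors that $N$ calls can tolerate lies within a factor $1\pm\gamma$ of*

$$\varepsilon\delta\sqrt{\frac{2\ln N}n}.$$

Similarly, for fixed and sufficiently large $L$ and $\Delta$, Theorems 9 and 11 show that polynomially many calls suffice if and only if $\tau=O(\sqrt{\ln n/n})$. In that range, polynomial time also suffices.

### 5.2. The Critical Error

A steep function rises by at least $2$ across some diameter of the unit ball. The next function supplies the rise on the forward half of many different diameters, so the error has to conceal only the other half.

For $0<\gamma\le1/8$, put $D=100/\gamma^2$ and

$$Q(z)=\frac{20D}\gamma\|z_+\|+\frac{50}\gamma\sqrt{D^2+\|z\|^2},\qquad z\in\mathbb R^m,$$

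where $z_+$ is the coordinatewise positive part. The value $Q(0)$ and the Lipschitz constant of $Q$ are bounded in terms of $\gamma$ alone.

**Lemma 13.** *(i) If $\|z\|\le D+2$ and $z_i\neq0$, then $\partial_iQ(z)\ge-\gamma$ when $z_i\ge-2$, and $\partial_iQ(z)\ge10$ when $z_i\ge\gamma$.*

*(ii) If $\|z^0\|\ge D$, then $\langle\nabla Q,z^0/\|z^0\|\rangle\ge3$ almost everywhere in $B(z^0,1)$.*

*Proof.* (i) The first term of $Q$ is nondecreasing in $z_i$, and its derivative is at least $20D/(D+2)\ge10$ when $z_i\ge\gamma$. The derivative of the second term has the sign of $z_i$, and is at least $-100/(\gamma D)=-\gamma$ when $z_i\ge-2$.

(ii) If $\varphi\ge0$ is positively homogeneous and $1$-Lipschitz, Euler's identity gives

$$\langle\nabla\varphi(z),z^0\rangle\ge\varphi(z)-\|z-z^0\|\ge-1.\tag{7}$$

So the first term contributes at least $-20/\gamma$. The second contributes at least

$$\frac{50}\gamma\cdot\frac{\|z^0\|-1}{\sqrt2\,(\|z^0\|+1)}\ge\frac{25}\gamma.\qquad\square$$

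**Theorem 14.** *For every $\tau>1$ there is $C=C(\tau)$ such that, if $L,\Delta\ge C$, every algorithm with a finite budget has success probability at most $C/n$ on some instance.*

*Proof.* Choose $\gamma\le1/8$ with $\tau'=(1+\gamma)(1+2\gamma)<\tau$. Take $m=d$ and $R=Q$. Let $\chi$ be the projection of $\mathbb R$ onto $[-1-\gamma,\gamma]$, and put

$$h_i(z)=Q(z)+(1+\gamma)\chi(z_i),\qquad i=1,\dots,d.$$

All the differences $h_i-R$ take values in one interval $\mathcal I$ of length $\tau'$. So no point reveals any $h_i$.

If $\|X\|\ge D$, every $h_i$ is steep at $X$ by Lemma 13(ii). If $\|X\|\le D$ and $X_i\ge-\gamma$, then $h_i$ is steep at $X$ along $e_i$ by Lemma 13(i). A point of norm at most $D$ has at most $D^2/\gamma^2$ coordinates below $-\gamma$. Averaging Lemma 10 over $i$ gives an instance with success probability at most $D^2/(\gamma^2d)$. □

### 5.3. The Rate near the Critical Error

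For $\tau$ slightly below $1$, the error no longer conceals the whole missing rise. We add a function $G$ that supplies the remainder at every center except those near the apex of a cone. Near the apex, the discrepancy can be confined to a very small random set.

Let $\mu>0$ be below a sufficiently small absolute constant, and put

$$\nu=10^{-5}\mu,\qquad \kappa=10^{-6}\mu^2,\qquad \Lambda=\mu\ln(1+2/\mu),\qquad \omega=8(3\kappa+\mu+\Lambda).$$

Fix a unit vector $e\in\mathbb R^k$ and define

$$\phi(y)=\langle e,y\rangle+\tfrac12\|y\|,\qquad G(y)=6\phi(y)_++2(\|y\|-2)_++\mu\ln(1+\|y\|/\mu).$$

The function $G$ is nonnegative and $12$-Lipschitz. Given $\|x\|\le10$ and $w\perp e$ with $\|w\|\le1/4$, let

$$u=\begin{cases}\nu x,&\|x\|>\mu,\\ (e+w)/2,&\|x\|\le\mu.\end{cases}$$

Then $\|u\|\le0.52$. The *exceptional set* is

$$\mathcal E_w=\{y:\ \|y+t(e+w)/2\|\le\omega\text{ for some }t\ge1/2\}.$$

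**Lemma 15.** *Let $y\notin\mathcal E_w$, $0\le t\le2$, $y'=y+tu$ and $\varrho=\|y'-x\|$. Suppose that $y,y'\in B(x,3/2)$ and*

$$t\le1+\kappa+\langle u,y'-x\rangle-\varrho^2/4.\tag{8}$$

*Then $t+G(y)-G(y')\le1-2\kappa$.*

*Proof.* First let $\|x\|>\mu$. Then $y=(1-t\nu)y'+t\nu(y'-x)$, so

$$\phi(y)_+\le\phi(y')_++\tfrac32t\nu\varrho,\qquad \|y\|\le\|y'\|+t\nu(\varrho-\|y'\|).$$

The first two terms of $G$ thus contribute at most $11t\nu\varrho$ to $G(y)-G(y')$. By concavity of the logarithm, the third contributes at most

$$t\nu\,\frac{\mu(\varrho-\|y'\|)}{\mu+\|y'\|}\le t\nu\Big(2\varrho-\frac\mu2\Big).$$

Here we used that $s\mapsto\mu s/(\mu+s)$ is $1$-Lipschitz and is at least $\mu/2$ at $s=\|x\|$. With (8), we obtain

$$\begin{aligned}t+G(y)-G(y')&\le t(1-\nu\mu/2)+26\nu\varrho\\&\le1+\kappa-\nu\mu/2+36\nu\varrho-\varrho^2/8\\&\le1+\kappa-5\kappa+2592\nu^2\le1-2\kappa.\end{aligned}$$

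Now let $\|x\|\le\mu$. At both $y$ and $y'$, the second term of $G$ vanishes and the third lies in $[0,\Lambda]$. Also $\phi(y)\le\phi(y')+t\phi(-u)\le\phi(y')-t/6$. If $\phi(y)\ge0$, it follows that $t+G(y)-G(y')\le\Lambda$, which suffices.

If $\phi(y)<0$, combine (8) with $\langle u,y'\rangle\le\phi(y')/2-\|y'\|/8$ to get

$$t+G(y)-G(y')\le t-6\phi(y')_++\Lambda\le\min\{t,\ 1+\kappa+\mu-\|y'\|/8\}+\Lambda.$$

Since $y\notin\mathcal E_w$, either $t<1/2$ or $\|y'\|>\omega$. In both cases the bound is at most $1-2\kappa$. □

Now take $Q$ with $\gamma=\kappa/5$ and $m=\lfloor D^2/\gamma^2\rfloor+1$, and let $k=d-m\ge2$. On $\mathbb R^m\times\mathbb R^k$, put

$$R(z,y)=Q(z)+G(y),\qquad \mathcal I=[-(1-\kappa),0],\qquad \mathcal K=B(0,D)\times B(0,10).$$

**Lemma 16.** *There is a constant $H$, depending only on $\mu$, such that:*

*(i) $R$ is a test function and is steep at every point outside $\mathcal K$;*

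*(ii) for every $c\in\mathcal K$ and every $w$ as above, some test function is steep at all points of $B(c,\gamma)$ and is revealed only by points $(z,y)$ with $y\in\mathcal E_w$.*

*Proof.* (i) The function $R$ is nonnegative, and $R(0)$ and its Lipschitz constant $H_0$ are bounded in terms of $\mu$. Consider a point $(z^0,x)$. If $\|z^0\|>D$, use Lemma 13(ii). If $\|x\|>10$, differentiate along $(0,x/\|x\|)$. The first term of $G$ contributes at least $-0.9$ by (7), the second at least $2\sqrt{0.99}$, and the third at least $0$. The sum exceeds $1$.

(ii) Write $c=(z^0,x)$. By the choice of $m$, some coordinate satisfies $z^0_i\ge-\gamma$. Put $\alpha=\sqrt{1-\|u\|^2}\ge0.85$ and $v=(\alpha e_i,u)$, a unit vector. We claim that

$$t+R(\xi)-R(\xi+tv)\le1-\kappa\tag{9}$$

whenever $t\ge0$, both $\xi=(z,y)$ and $\xi+tv$ lie in $B(c,1+2\gamma)$, and $y\notin\mathcal E_w$.

Once $z_i+t\alpha>\gamma$, the left side of (9) has derivative at most $1-10\alpha+12\|u\|<0$ in $t$, by Lemma 13(i). Since (9) is trivial at $t=0$, we may assume that $z_i+t\alpha\le\gamma$. Then $t\alpha\le|z_i-z^0_i|+2\gamma$, and so

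$$t^2\alpha^2+\|y-x\|^2\le(1+4\gamma)^2.$$

In particular, $t\le2$. Substituting $y=y'-tu$ and $\varrho=\|y'-x\|$ gives

$$\big(t-\langle u,y'-x\rangle\big)^2\le(1+4\gamma)^2-\varrho^2/2.$$

The inequality $s\le(1+s^2)/2$ now yields (8), so Lemma 15 applies. By Lemma 13(i), $Q$ decreases along the segment by at most $2\gamma\le\kappa$. This proves (9).

Let $B=B(c,1+\gamma)$, let $d_B$ be the distance to $B$, and put $A=(H_0+1)(1+3/\gamma)$. Define

$$h(\xi)=\min\Big\{R(\xi),\ \inf_{t\ge0}\big[R(\xi+tv)-t+Ad_B(\xi)+Ad_B(\xi+tv)\big]\Big\}.$$

Write $S=d_B(\xi)+d_B(\xi+tv)$, so that $t\le3+S$. If $S\ge\gamma$, the bracket is at least

$$R(\xi)-(H_0+1)(3+S)+AS\ge R(\xi).$$

If $S<\gamma$, both points lie in $B(c,1+2\gamma)$. The bracket is then at least $-3$, and by (9) it is at least $R(\xi)-(1-\kappa)$ when $y\notin\mathcal E_w$. Hence $-3\le h\le R$, and only points with $y\in\mathcal E_w$ reveal $h$. As an infimum of $(H_0+2A)$-Lipschitz functions, $h$ is Lipschitz with that constant.

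For $\xi\in B$, the choice $t=0$ shows that $h(\xi)$ equals the infimum. If also $\xi+sv\in B$ with $s\ge0$, then

$$h(\xi+sv)=s+\inf_{t\ge s}\big[R(\xi+tv)-t+Ad_B(\xi+tv)\big]\ge s+h(\xi).$$

So (2) holds at every center in $B(c,\gamma)$. □

**Theorem 17.** *There is an absolute constant $\tau_1<1$ with the following property. For each $\tau\in(\tau_1,1)$ there is $C=C(\tau)$ such that, if $n,L,\Delta\ge C$ and $p\le e^{-Cn}$, then*

$$\ln N(n,\tau,p)\ge n\big(E(\tau)-2\ln E(\tau)\big).$$

*Proof.* Choose $\mu$ so that $\kappa=2(1-\tau)$. Then $\tau'=1-\kappa<\tau$, and Lemma 10 applies. Consider an algorithm with budget $N$ and failure probability at most $p$.

If $\mathbb P(X\notin\mathcal K)\ge1/2$, the algorithm fails with probability at least $1/2$ for $h=R$, which is impossible. So $\mathbb P(X\in\mathcal K)\ge1/2$. Cover $\mathcal K$ by at most $e^{C_1n}$ balls of radius $\gamma$ centered in $\mathcal K$, where $C_1$ depends only on $\tau$. One of them, say $B(c,\gamma)$, contains $X$ with probability at least $\frac12e^{-C_1n}$.

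Draw $w$ uniformly from the ball of radius $1/4$ in $e^\perp$, independently of the algorithm. Write a fixed $y\in\mathbb R^k$ as $y=-se-y_\perp$ with $y_\perp\perp e$. If $y\in\mathcal E_w$, then for some $t\ge1/2$,

$$|s-t/2|\le\omega,\qquad \|y_\perp-tw/2\|\le\omega.$$

Hence $s\ge1/8$ and $\|w-y_\perp/s\|\le16\omega$. Comparing volumes, $\mathbb P(y\in\mathcal E_w)\le(64\omega)^{k-1}$.

Suppose that $N(64\omega)^{k-1}\le1/2$. By averaging, there is a $w$ such that, with probability at least $\frac14e^{-C_1n}$, we have $X\in B(c,\gamma)$ and no $Y_j$ has its second component in $\mathcal E_w$. By Lemmas 10 and 16(ii), the algorithm fails on some instance with at least this probability. This exceeds $p$ when $C$ is large. Therefore

$$\ln N\ge(n-m-2)\ln\frac1{64\omega}-\ln2.$$

As $\tau\uparrow1$, we have $\ln(1/\mu)=E(\tau)+O(1)$ and $\omega=O(\mu\ln(1/\mu))$. So $\ln(1/(64\omega))\ge E(\tau)-\ln E(\tau)-O(1)$, with absolute constants. Since $m$ depends only on $\tau$, the claim follows for large $n$. □

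## 6. Conclusions

For the oracle (1), with the normalized Lipschitz constant and initial value fixed and large enough, the limit of attainable accuracy in high dimension is $\varepsilon\delta=2\eta$. Some assumption beyond (1), such as those made in [1], is therefore needed to guarantee arbitrary accuracy. For small errors, the cost has exponent $n\eta^2/(2\varepsilon^2\delta^2)$, in the sense of Theorems 8 and 11. Near the limit, and at exponentially high confidence, the exponent is asymptotic to $\frac n2\ln\frac1{1-\tau}$. Both exponents are attained without using the subgradients.

Four questions remain open:

* the exact exponent at intermediate values of $\tau$;
* solvability at $\tau=1$;
* whether Theorem 17 holds for constant failure probability;
* whether the constant $1/8$ can be attained in running time.

## References

[1] J. Shen, D. Li, and L.-P. Pang, "A cutting plane and level stabilization bundle method with inexact data for minimizing nonsmooth nonconvex functions," *Abstract and Applied Analysis*, 2014.

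[2] D. Noll, "Bundle method for non-convex minimization with inexact subgradients and function values," in *Computational and Analytical Mathematics*, Springer, 2013.

[3] W. Hare, C. Sagastizábal, and M. Solodov, "A proximal bundle method for nonsmooth nonconvex functions with inexact information," *Computational Optimization and Applications*, vol. 63, pp. 1–28, 2016.

[4] A. S. Berahas, F. E. Curtis, and L. Zebiane, "Gradient sampling for noisy nonsmooth nonconvex optimization," arXiv:2604.00278, 2026.

[5] A. A. Goldstein, "Optimization of Lipschitz continuous functions," *Mathematical Programming*, vol. 13, pp. 14–22, 1977.

[6] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," in *ICML*, 2020.

[7] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," in *ICML*, 2023.

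[8] T. Lin, Z. Zheng, and M. I. Jordan, "Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization," in *NeurIPS*, 2022.

[9] G. Kornowski and O. Shamir, "An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization," *Journal of Machine Learning Research*, vol. 25, 2024.

[10] A. Risteski and Y. Li, "Algorithms and matching lower bounds for approximately-convex optimization," in *NeurIPS*, 2016.

[11] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov, "Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization," arXiv:2306.16371.

[12] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan, "On the local minima of the empirical risk," in *NeurIPS*, 2018.

[13] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[14] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Mathematical Programming*, vol. 69, pp. 111–147, 1995.

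[15] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye, "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions," in *NeurIPS*, 2022.

[16] P. Chaudhari et al., "Entropy-SGD: biasing gradient descent into wide valleys," in *ICLR*, 2017.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[18] J. M. Borwein and X. Wang, "Lipschitz functions with maximal Clarke subdifferentials are generic," *Proceedings of the American Mathematical Society*, vol. 128, pp. 3221–3229, 2000.

[19] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.
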